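# Congested Clique Sampling and Counting Without a Routing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate counting in the CongestedClique can be reduced to running many Markov chains at once. It was recently shown (Sobel arXiv 2025) that $n$ copies of the distributed Metropolis-Hastings chain can all be advanced by one transition in $O(n^{1/3})$ rounds. That proof partitions a cube of edge tests and makes two calls to a general routing theorem (Lenzen PODC 2013). We give a short proof that uses no outside result. It applies whenever labels and edge constraints have $O(\log n)$-bit descriptions, which includes the original setting. We keep a three-dimensional partition, name the machines by vectors, and pass the data indexed by $(x,y)$ through machine $x+y$. The congestion analysis then amounts to counting solutions of $x+y=r$.

We also derive directly the resulting $\tilde O(n^{1/3}/\epsilon^2)$ round approximation of the partition function for fast mixing local Gibbs distributions, given one nonzero value of that function. For counting $q$-colorings with $\alpha\Delta\le q\le\mathrm{poly}(n)$ and constant $\alpha>2$, a separate argument dispenses with the distributed chain and needs only $\tilde O(1/\epsilon^2)$ rounds.

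## 1 Introduction

Since the work of Jerrum, Valiant, and Vazirani [16], the standard way to count combinatorial objects approximately has been to sample them. For a Gibbs distribution on an $n$-vertex graph, with polynomially bounded alphabet and Hamiltonian, $\tilde O(n/\epsilon^2)$ samples suffice to estimate a ratio of partition functions within a factor $1\pm\epsilon$. Liu, Yin, and Zhang [18] showed that these samples can be requested all at once.

Sobel [21] brought this reduction to the CongestedClique. One transition of one distributed Metropolis-Hastings chain takes $O(1)$ rounds, so the issue is how to run $n$ chains together. Each edge must be tested in each chain, which gives an $n\times n\times n$ cube of tests. Sobel divides it into subcubes, following Dolev, Lenzen, and Peled [7] and Censor-Hillel, Kaski, Korhonen, Lenzen, Paz, and Suomela [6]. Mirror-image subcubes are paired so that the two ends of an edge see the same coin. The inputs are delivered by the routing theorem of Lenzen [17]. Each subcube is then projected to a matrix, and the matrices are delivered by a second use of that theorem.

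The routing theorem does real work here. Sent directly, the messages would put about $n^{2/3}$ words on some links. We show that one addition spreads them evenly, provided the three axes of the cube are cut according to three *different* digits of the IDs.

### 1.1 Main Results

Our main contribution is a new proof of the central theorem of [21]. Throughout, labels and edge data have $O(\log n)$-bit descriptions (Section 2.3). We take $0<\epsilon<1$, and $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.

**Theorem 1** (Sobel). *In $O(n^{1/3})$ rounds, $n$ instances of the distributed Metropolis-Hastings chain can each make one transition, exactly and independently, from arbitrary current states.*

The proof uses one kind of message and one counting step. It needs no routing theorem and no pairing of subcubes. The answers retrace the paths of the inputs, so they need no separate analysis.

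We next recover the general counting result of [21]. We prove the required reduction to sampling rather than importing it.

**Corollary 2** (Sobel). *Consider a local Gibbs distribution for which $Z(\beta')$ is known and nonzero. Suppose the distributed Metropolis-Hastings chain has mixing time $O(\log n)$ at every inverse temperature between $\beta$ and $\beta'$. Then $Z(\beta)$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in $\tilde O(n^{1/3}/\epsilon^2)$ rounds.*

The leading application in [21] is an $\tilde O(n^{1/3}/\epsilon^2)$ round algorithm for counting colorings. Our reduction needs only pairwise independent samples, and this removes the factor $n^{1/3}$.

**Theorem 3.** *Fix $\alpha>2$. If the input graph has maximum degree $\Delta$ and $\alpha\Delta\le q\le \mathrm{poly}(n)$, then its number of proper $q$-colorings can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in $\tilde O(1/\epsilon^2)$ rounds.*

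We do not revisit the hardcore algorithm or the conditional lower bound of [21].

### 1.2 Related Work

The distributed chain is due to Feng, Sun, and Yin [10], with improvements by Fischer and Ghaffari [11] and by Feng, Hayes, and Yin [8]. The only earlier proof of Theorem 1 that we know is Sobel's. As in [6], Lenzen's theorem could be replaced in it by the oblivious routing lemma of Dolev, Lenzen, and Peled [7, Lemma 3.3]. That lemma finds two-hop routes by using Hall's theorem to split a bipartite multigraph into perfect matchings. Our proof avoids this step too, since a formula gives the routes.

We take the three-dimensional partition and two-hop delivery from [6, 7], three-digit IDs from [6], and the application of the partition to Markov chains from [21]. Placing entry $(x,y)$ at position $x+y$ is the classical idea of skewing, used by Cannon [5] and by Budnik and Kuck [4].

The reduction of [18] was simplified by Harris, Kolmogorov, Liu, Yin, and Zhang [14] and sharpened by Guo, Liu, Yang, Yin, and Zhang [13]. These works analyze products of fully independent samples, and we claim no improvement in the number of samples. We use a sum instead, namely thermodynamic integration (see Gelman and Meng [12]). Our schedule is of the kind introduced by Bezáková, Štefankovič, Vazirani, and Vigoda [2].

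Theorem 3 combines this estimator with the conflict graph from the palette sparsification method of Assadi, Chen, and Khanna [1], and with the standard subset-sum construction of pairwise independent variables (see Luby and Wigderson [19]). Feng, Hayes, and Yin [9] also draw Metropolis proposals in advance, in order to simulate a single chain.

## 2 Technical Preliminaries

### 2.1 Congested Clique

There is one machine for each vertex of the input graph $G=(V,E)$, and the IDs are $0,\dots,n-1$. A machine knows its incident edges and has private randomness and unlimited local computation. In a round, it may send one *word* of $O(\log n)$ bits to each other machine. Thus a step that puts at most $m$ words on each directed link takes $m$ rounds. We use no other fact about the model.

### 2.2 Gibbs Distributions

Let $\mathcal S\subseteq\mathcal A^V$ be a set of labelings and let $H:\mathcal S\to\{0,\dots,h\}$ be a Hamiltonian, where $|\mathcal A|$ and $h\geq 1$ are at most polynomial in $n$. The Gibbs distribution and partition function at inverse temperature $\beta\ge0$ are
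$$\mu_\beta(x)=\frac{e^{-\beta H(x)}}{Z(\beta)},\qquad Z(\beta)=\sum_{x\in\mathcal S}e^{-\beta H(x)}.$$
We set $\infty\cdot0=0$, so $Z(\infty)$ counts the labelings with $H=0$.

In the *Potts model*, $\mathcal S=\mathbb Z_q^V$ and $H$ counts monochromatic edges. Here $Z(0)=q^n$, and $Z(\infty)$ is the number of proper colorings.

### 2.3 Pairwise Markov Random Fields

A pairwise Markov random field gives a labeling $x$ probability proportional to $\prod_v b_v(x_v)\prod_{e=(u,v)}A_e(x_u,x_v)$, for nonnegative constraints $b_v$ and $A_e$. Following [21], a Gibbs distribution is *local* if:

1. each $\mu_\beta$ is such a field;
2. $H(x)=\sum_vH_v(x_v)+\sum_{e=(u,v)}H_e(x_u,x_v)$, with every term in $\{0,\dots,h\}$;
3. some element of $\mathcal S$ can be found in $O(\log n)$ rounds.

Vertex $v$ knows $b_v$ and $H_v$. The functions $A_e$ and $H_e$ are determined by common knowledge together with a *description* of $O(\log n)$ bits held by the endpoints of $e$. The common knowledge may include a parameter for each chain, such as its temperature. The algorithm of [21] transmits only adjacency bits and labels, so it works in the special case of empty descriptions.

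### 2.4 Distributed Sampling

From a state $X$, the distributed Metropolis-Hastings chain moves as follows. Each vertex $v$ independently becomes active with probability $p$. If active, it proposes a label $\sigma_v$ drawn proportionally to $b_v$. Otherwise $\sigma_v=\sqcup$. Each edge $e=(u,v)$ is then independently accepted with probability
$$\frac{A_e(X_u,\sigma_v)}{\max A_e}\cdot\frac{A_e(\sigma_u,X_v)}{\max A_e}\cdot\frac{A_e(\sigma_u,\sigma_v)}{\max A_e},\tag{1}$$
where a factor containing $\sqcup$ is read as $1$. An active vertex adopts its proposal unless one of its edges is rejected.

## 3 Our Results

### 3.1 Direct Simulation of Distributed Metropolis-Hastings

**Theorem 1** (restated). *In $O(n^{1/3})$ rounds, $n$ instances of the distributed Metropolis-Hastings chain can each make one transition, exactly and independently, from arbitrary current states.*

#### 3.1.1 Algorithm and Proof

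**Initialization.** We may assume $n=k^3$. Otherwise, pad to the next cube with isolated vertices and idle chains. Each machine then plays at most eight roles, at a constant cost in rounds. Write the IDs of both machines and chains with three digits in base $k$, and regard them as vectors in $\mathbb Z_k^3$.

Vertex $v$ holds its label $X_{v,i}$ in each chain $i$ and draws its proposal $\sigma_{v,i}$. For each $y\in\mathbb Z_k^3$, machine $x$ forms a one-word *record* $R(x,y)$. It contains the pair $(x,y)$, the labels $X_{x,y}$ and $\sigma_{x,y}$, and the description of the edge $\{x,y\}$ or a note that there is no such edge.

Say that machine $w$ *needs* $R(x,y)$ if $x_j=w_j$ and $y_m=w_m$ for some coordinates $j<m$.

**Sending Records.** Machine $x$ sends $R(x,y)$ to machine $x+y$, which forwards it to every machine that needs it.

The first hop takes one round, since $y\mapsto x+y$ is a bijection. For the second hop, consider the link from $r$ to $w$ and fix one of the three pairs $j<m$. The equations
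$$x+y=r,\qquad x_j=w_j,\qquad y_m=w_m$$
determine $x_j$ and $x_m=r_m-w_m$. The remaining coordinate of $x$ has $k$ possible values, and $x$ determines $y$. So the link carries at most $3k$ records.

**Testing Edges.** The edge $\{u,v\}$, written with the smaller ID first, is tested in chain $i$ by machine $(u_1,v_2,i_3)$. This machine needs $R(u,v)$, $R(u,i)$ and $R(v,i)$, so it has received them. It accepts the edge with probability (1), using a fresh coin. If it rejects, it marks its copies of $R(u,i)$ and $R(v,i)$.

**Updating Labels.** Marked records go back along the two hops by which they came, and the middle machine discards duplicates. No link carries more records than its reverse did on the way out.

Now $R(v,i)$ returns to $v$ exactly when some edge at $v$ was rejected in chain $i$. If it does not return and $v$ is active in chain $i$, then $v$ adopts $\sigma_{v,i}$. Every edge was tested once in every chain, with independent coins, so all $n$ transitions have the correct joint law. The total time is $2(3k+1)=O(n^{1/3})$ rounds. ∎

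### 3.2 Counting From Pairwise Independent Samples

Theorem 1 is now proved, and we turn to its applications.

**Lemma 4.** *Let $0\le\beta_-<\beta_+\le\infty$. Knowing only $n,h,|\mathcal A|,\epsilon,\beta_\pm$, one can choose $\ell=\tilde O(n/\epsilon^2)$ weights $d_j$ and independent random finite $t_j\in[\beta_-,\beta_+]$ with the following property. Suppose that, given $t_1,\dots,t_\ell$, the labelings $X_1,\dots,X_\ell$ are pairwise independent, and the law of $X_j$ is within total variation distance $\delta=1/(20\ell)$ of $\mu_{t_j}$. Then, with probability at least $4/5$,*
$$\exp\Big(-\sum_j d_jH(X_j)\Big)$$
*is within a factor $e^{\epsilon/2}$ of $Z(\beta_+)/Z(\beta_-)$.*

*Proof.* Given the $t_j$, couple each $X_j$ to an exact sample, using separate randomness for each $j$. This preserves pairwise independence and changes some sample with probability at most $1/20$. We may therefore work with exact samples. Put
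$$L=n\ln|\mathcal A|,\qquad B=L+\ln\frac{20}\epsilon,\qquad \eta=\frac{\epsilon^2}{320(L+1)}.$$
We treat separately the parts of $[\beta_-,\beta_+]$ below and above $B$. Either may be empty.

*Below $B$.* Cut this part at the points $t$ where $1+ht$ is an integer power of $1+\eta$. This gives $\tilde O(n/\epsilon^2)$ intervals $I_j$. Let $d_j$ be the length of $I_j$, so that $d_j\le\eta(t+1/h)$ for every $t\in I_j$. Choose $t_j$ uniformly in $I_j$, and let $Y=\sum_j d_jH(X_j)$, summed over these intervals.

Write $f(t)=\mathbb E_{\mu_t}H$. Differentiation gives $(\ln Z)'=-f$ and $f'=-\mathrm{Var}_{\mu_t}H$. Hence $\mathbb EY=\sum_j\int_{I_j}f$ is exactly the decrease of $\ln Z$ across this part.

Let $\kappa_j=d_j\int_{I_j}(-f')$. Then $d_j^2\,\mathbb E[\mathrm{Var}_{\mu_{t_j}}H]=\kappa_j$, and $d_jf(t_j)$ ranges over an interval of length $\kappa_j$. Pairwise independence and the law of total variance give
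$$\mathrm{Var}\,Y\le\sum_j(\kappa_j+\kappa_j^2).$$
The entropy of $\mu_t$ is $\ln Z(t)+tf(t)$. It lies in $[0,L]$ and has derivative $tf'(t)$. Since also $0\le f\le h$,
$$\sum_j\kappa_j\le\eta\int_0^B\Big(t+\frac1h\Big)(-f'(t))\,dt\le\eta(L+1)=\frac{\epsilon^2}{320}.$$
So $\mathrm{Var}\,Y\le\epsilon^2/160$. By Chebyshev's inequality, $|Y-\mathbb EY|\le\epsilon/4$ with probability at least $9/10$.

*Above $B$.* Use one sample, with $t_j$ the left endpoint of this part and $d_j$ its possibly infinite length. Let $m=\min H$. For finite $t\ge B$, the labelings with $H>m$ have total weight at most $e^{L-t(m+1)}\le\frac\epsilon{20}e^{-tm}$. Thus $H(X_j)=m$ with probability at least $19/20$. The same bound shows that $e^{-d_jm}$ is within a factor $e^{\epsilon/20}$ of the ratio of $Z$ across this part.

The failure probabilities sum to $1/5$, and $\epsilon/4+\epsilon/20<\epsilon/2$. ∎

*Proof of Corollary 2.* Apply Lemma 4 to the interval between $\beta$ and $\beta'$. We draw the samples in $\tilde O(1/\epsilon^2)$ batches of $n$.

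In a batch, machine $i$ draws the inverse temperature of chain $i$ and broadcasts it. Moving $t$ by $s$ moves $\mu_t$ by at most $h|s|$ in total variation. So the value can be rounded, within the interval, to $\tilde O(1)$ bits at a cost of $\delta/2$. Start every chain at an element of $\mathcal S$. After $O(\log n\log(1/\delta))$ transitions, each is within $\delta/2$ of its stationary law. By Theorem 1, this takes $\tilde O(n^{1/3})$ rounds.

To obtain the Hamiltonians, send out the records once more. For each chain $i$, every machine adds its own vertex term to the terms $H_e$ of the edges it would test in that chain. It sends this one-word subtotal to machine $i$, which sends the total to a leader.

The leader evaluates the estimator and multiplies or divides $Z(\beta')$ by it. Since $e^{\pm\epsilon/2}\in[1-\epsilon,1+\epsilon]$, the result follows. ∎

### 3.3 Faster Counting of Colorings

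For the Potts model, a single machine can run an entire chain while seeing only a small part of the graph. We use a sequential chain. At inverse temperature $t$, a step picks a vertex $v$ and a color $c$ uniformly. It recolors $v$ with $c$ with probability $e^{-tN_v(c)}$, where $N_v(c)$ is the number of neighbors of $v$ currently colored $c$. The following standard bound is proved in the appendix.

**Lemma 5.** *If $q\ge\alpha\Delta$ with $\alpha>2$ and $0\le t<\infty$, then after $N$ steps from any start this chain is within total variation distance $ne^{-(1-2/\alpha)N/n}$ of $\mu_t$.*

We also use the Chernoff bound in the following form [20, Theorem 4.4]: a sum $W$ of independent indicators satisfies $\Pr[W\ge a]\le2^{-a}$ whenever $a\ge6\,\mathbb EW$.

*Proof of Theorem 3.* Apply Lemma 4 to the Potts model on $[0,\infty]$. Let $T=\Theta(\log(n\ell))$ be a sufficiently large multiple of $6$. Chain $j\in\{1,\dots,\ell\}$ is run by machine $j\bmod n$, which draws $t_j$ privately.

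**Choosing Lists.** Every vertex broadcasts $s=\lceil\log_2(\ell+1)\rceil$ independent uniform vectors in $\mathbb Z_q^T$, in $sT$ rounds. Together these form independent uniform tables $U_1,\dots,U_s\in\mathbb Z_q^{V\times T}$.

Let $C_j$ be the sum of the tables selected by the binary digits of $j$. Each $C_j$ is uniform. Any two are independent, because some table occurs in exactly one of the two sums. Row $v$ of $C_j$ is the *list* of $v$ in chain $j$, and every machine can compute it.

**Defining the Samples.** In chain $j$, each vertex starts with the first color on its list. The chain runs for $nT/6$ steps, with vertices and acceptance coins chosen privately. A chosen vertex proposes the next unused entry of its list. If there is none, the chain stops early. Let $X_j$ be the final state.

A vertex is chosen $T$ or more times with probability at most $2^{-T}$. By Lemma 5, the law of $X_j$ is therefore within
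$$ne^{-(1-2/\alpha)T/6}+n2^{-T}\le\delta$$
of $\mu_{t_j}$. Given the temperatures, the $X_j$ are pairwise independent, since the $C_j$ are.

**Collecting Edges.** Call an edge *live* in chain $j$ if the lists of its endpoints share a color. Vertices only hold and propose colors from their lists. So the live edges suffice both to run the chain and to compute $H(X_j)$. Each vertex sends its live edges for chain $j$ directly to machine $j\bmod n$.

Given the list of $v$ in chain $j$, the edges at $v$ are live independently, each with probability at most $T^2/q$. The expected number is at most $\Delta T^2/q\le T^2/2$. Except with probability $n\ell\,2^{-3T^2}\le1/20$, every vertex thus has fewer than $3T^2$ live edges in every chain. We abort otherwise. Each link then carries at most $3T^2\lceil\ell/n\rceil=\tilde O(1/\epsilon^2)$ edges.

Finally, the machines run their chains locally and send the values $H(X_j)$ to a leader, which outputs $q^n\exp(-\sum_jd_jH(X_j))$. The failure probability is at most $1/5+1/20=1/4$. ∎

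## 4 Conclusion

The routing behind Sobel's simulation theorem can be written down explicitly: record $(x,y)$ travels through machine $x+y$, and rejections return the same way. For colorings, pairwise independence lets all machines know the proposal lists, so that each chain depends on only $\tilde O(n)$ edges with high probability. We do not know whether $\tilde O(1/\epsilon^2)$ rounds also suffice under the general hypotheses of Corollary 2.

## A Fast Mixing of the Sequential Chain

*Proof of Lemma 5.* This is Jerrum's argument [15], in the path coupling form of Bubley and Dyer [3]. If $x$ and $y$ differ only at $v$, then $H(x)+N_v(y_v)=H(y)+N_v(x_v)$. So the chain is reversible with respect to $\mu_t$.

Now let $x$ and $y$ differ only at $z$, and pick the same vertex $v$ in both copies.

- If $v$ is neither $z$ nor a neighbor of $z$, use the same color and coin. No new disagreement arises.
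- If $v=z$, again use the same color and coin. With probability at least $1-\Delta/q$, no neighbor has that color, and the copies coalesce.
- If $v$ is a neighbor of $z$, view the outcome as either an accepted color or a rejection. The outcome $y_z$ is more likely from $x$ than from $y$ by some $a\in[0,1/q]$. The outcome $x_z$ is more likely from $y$ by some $a'\in[0,1/q]$. Every other color has the same probability in both copies. The total variation distance is $\frac12(a+a'+|a-a'|)\le1/q$. So we can couple the outcomes to disagree with probability at most $1/q$.

The expected Hamming distance after the step is therefore at most
$$1-\frac{q-\Delta}{qn}+\frac{\Delta}{qn}\le1-\frac{1-2/\alpha}{n}.$$
Composing these couplings along a shortest Hamming path gives the same contraction factor for any two states. Start one copy from $\mu_t$. The initial distance is at most $n$, so after $N$ steps the copies differ with probability at most $ne^{-(1-2/\alpha)N/n}$. ∎
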